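\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\co}{\mathbb{C}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lie}{\mathcal{L}_f}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Polyflow Linearization on an Infinite Horizon:\\
Optimal Error, Limit Cycles and Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyflow approximation, in the sense of Jungers and Tabuada, replaces a nonlinear differential equation by a linear one that is initialized with Lie derivatives of the state. We study how accurate it can be on the whole half-line of time, for an analytic system on a compact forward invariant set. For polyflows with scalar coefficients we determine the optimal error exactly: it equals the optimal error of extrapolating the trajectories by partial Fourier sums.

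When finitely many limit sets account for the asymptotic behavior, we deduce that polyflows can converge uniformly in time if and only if finite-dimensional linear models of any kind can, that is, if and only if all trajectories are Lyapunov stable. This covers attracting cycles and quasi-periodic tori with asymptotic phase. For scalar coefficients the finiteness assumption cannot be dropped. For exponentially stable cycles we give explicit polyflows whose error decays as a power of the order. Finally, we prove that the least-squares form of the original projection algorithm converges geometrically, in mean square, at every positive time and with no stability assumption.
\end{abstract}

\section{Introduction}

Linear models of nonlinear systems are attractive because they can be solved, analyzed and controlled exactly. Their accuracy, however, is usually certified only for a limited time or near an equilibrium. Consider the differential equation
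\begin{equation}\label{ode}
\dot x=f(x),\qquad x\in\re^n,
\end{equation}
with solution $\psi(x_0,t)$. Jungers and Tabuada \cite{JT} proposed to replace the $N$th Lie derivative of the state by a linear combination of the lower ones. The resulting \emph{polyflow approximation} is a linear system of dimension $nN$, whose initial condition is obtained just by differentiating $f$. Their aim was to reproduce non-local behavior such as stability and limit cycles. They proved that suitable stable polyflows converge within the Taylor radius of convergence, and conjectured convergence at all times near a stable equilibrium. For oscillations, and for the projection algorithm itself, they gave numerical evidence.

We address the general question behind this program: \emph{how well can a polyflow follow a nonlinear system forever?} Throughout, $f$ is real analytic near a nonempty compact forward invariant set $K$. Our results are the following.

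\textbf{i)} For polyflows with scalar coefficients, the optimal error on $K\times[0,\infty)$ equals the optimal error of a simple procedure: observe the trajectory on a finite window, compute finitely many Fourier coefficients, and extrapolate (Theorem \ref{thm-main}). Nothing is assumed about the dynamics in $K$.

\textbf{ii)} Suppose that finitely many limit sets cover all the others. Then this error is zero exactly when the trajectories in $K$ are Lyapunov stable, and when they are not, no sequence of finite-dimensional linear models converges uniformly (Theorem \ref{thm-char}). In this sense the Lie derivatives are a universal choice of coordinates. With no assumption on the limit sets, Lyapunov stability is not sufficient for scalar polyflows (Theorem \ref{thm-counter}).

\textbf{iii)} If $K$ lies in the basin of an exponentially stable cycle, an explicit polyflow of order $N$ has error at most $N^{-\alpha}$ at all times, for some $\alpha>0$ and all large $N$ (Theorem \ref{thm-cycle}).

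\textbf{iv)} The projection algorithm of \cite{JT}, run with the $L^2$ norm on $K$, converges geometrically in that norm at every $t\ge0$, even if the dynamics is chaotic (Theorem \ref{thm-ls}).

The difficulty in i)--iii) comes from persistent oscillations. They force eigenvalues onto the imaginary axis, and the amplitudes of these undamped modes cannot be chosen freely, since they are dictated by the derivatives at $t=0$. We show how to place the remaining, stable, eigenvalues so that these amplitudes come out as long time averages along the trajectory.

\subsection{Related work}
Polyflows were extended to discrete-time control systems in \cite{WJ}. For Carleman linearization, error bounds that are uniform in time are available near stable equilibria \cite{AZSM}, and conformal changes of the time variable have recently been used to remove its divergence in several models \cite{Zhu}. Koopman approximations converge on finite horizons when the dictionary is complete \cite{KM}, and delay coordinates recover spectral information of ergodic systems \cite{AM}. These results do not give uniform accuracy on an infinite horizon in the basin of a cycle.

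The closest work on infinite horizons concerns \emph{exact} linearization. Liu, Ozay and Sontag \cite{LOS} showed that multiple limit sets can obstruct it. Kvalheim and Arathoon \cite{KA} characterized the compact sets and the basins that embed in a linear flow, in terms of torus actions and asymptotic phase. There, both the embedding and its inverse may be arbitrary continuous or smooth maps. Here the coordinates are prescribed and the state is read off linearly.

We use several known ideas. Products of first order operators approximating a shift appear in the theory of the convolution transform \cite{HW}, and we estimate them by P\'olya's method \cite[Ch.~5]{Boas}. Our filters are observers for a bank of harmonic oscillators. The link between Lyapunov stability and almost periodicity is classical \cite{ABHN}, and the selection of frequencies in Proposition \ref{prop-revesz} is due to R\'ev\'esz \cite{Rev1,Rev2}. The least-squares polyflow is a Krylov approximation of an exponential \cite{Saad}, here for an unbounded operator.

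\section{Polyflows and Fourier extrapolation}

As in \cite{JT}, $1_K$ is the identity map of $K$ and $\lie g=\frac{\partial g}{\partial x}f$. Let $\B=C(K;\co^n)$, with $\|g\|=\max_K|g|$ and $|\cdot|$ the Euclidean norm. The operators $U_tg=g(\psi(\cdot,t))$, $t\ge0$, are contractions of $\B$. We collect all the trajectories in the function
\[
u(t)=U_t1_K=\psi(\cdot,t)\in\B,\qquad\text{so that}\quad u^{(j)}(0)=\lie^j1_K .
\]
We write $D$ for differentiation in real or complex time.

\begin{defi}[Polyflow approximation]
The \emph{polyflow} of order $N\ge1$ with coefficients $\Lambda_0,\dots,\Lambda_{N-1}\in\re^{n\times n}$ is the solution $\pi:\re_+\to\B$ of
\begin{equation}\label{polyflow}
\pi^{(N)}=\sum_{j<N}\Lambda_j\pi^{(j)},\qquad \pi^{(j)}(0)=\lie^j1_K\quad(0\le j<N).
\end{equation}
It is \emph{scalar} if the $\Lambda_j$ are multiples of the identity. The equation then reads $P(D)\pi=0$ for a real polynomial $P$ of degree $N$. We denote its solution by $\pi_P$ and set
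\[
E(P)=\sup_{t\ge0}\|u(t)-\pi_P(t)\|.
\]
\end{defi}

\begin{defi}[Fourier extrapolation]
A \emph{frequency set} is a finite, possibly empty, set $\Omega=-\Omega\subset\re$. For $T>0$ let
\[
c_{\omega,T}=\frac1T\int_0^Te^{-i\omega s}u(s)\,ds,\qquad
\Delta(\Omega,T)=\sup_{t\ge T}\Big\|u(t)-\sum_{\omega\in\Omega}e^{i\omega t}c_{\omega,T}\Big\|.
\]
\end{defi}

By the existence theorem for analytic equations, for every small enough $\sigma>0$ the map $\psi$ extends holomorphically to a complex neighborhood of $K\times\{|\zeta|\le2\sigma\}$. We fix such a $\sigma$ and put $h=2\pi/\sigma$. The identity $u(t+\zeta)=U_tu(\zeta)$ extends $u$ to a bounded holomorphic function on the convex set
\[
H=\{\zeta\in\co:\operatorname{dist}(\zeta,\re_+)<2\sigma\}.
\]
Let $H_0=\{\zeta:\operatorname{dist}(\zeta,\re_+)\le\sigma\}$. By Cauchy's estimates, a bound for a holomorphic function on $H$ gives a bound for each of its derivatives on $H_0$.

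\section{The technique: shifting time with Lie derivatives}

Our first tool is a family of stable polynomials that act like the shift $e^{TD}$, even when $T$ is far beyond the Taylor radius.

\begin{prop}\label{prop-shift}
Let $S(z)=\prod_{j=1}^N(1+z/r_j)$ with $r_j\ge j\pi/\sigma$, and let $T=\sum_j1/r_j$. Then
\begin{equation}\label{growth}
|S(z)|\le \exp\big(T(\Re z)_++\sigma|z|/2\big),
\end{equation}
and every holomorphic $G:H\to\B$ satisfies
\begin{equation}\label{shiftbound}
\|S(D)G(0)\|\le 2\Big(1+\frac{T}{\pi\sigma}\Big)\sup_{H_0}\|G\|.
\end{equation}
Moreover, for every $T>0$ there are polynomials $Z_k$ of this form such that $Z_k(z)\to e^{Tz}$ pointwise, and $Z_k(D)G(0)\to G(T)$ uniformly over all $G$ with $\sup_{H_0}\|G\|\le1$.
\end{prop}

\begin{proof}
We have $|1+z/r|^2\le(1+|z|^2/r^2)e^{2(\Re z)_+/r}$, and
$\prod_j(1+|z|^2/r_j^2)\le\sinh(\sigma|z|)/(\sigma|z|)\le e^{\sigma|z|}$. This gives \eqref{growth}.

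Write $S=\sum s_jz^j$ and $B(\zeta)=\sum s_jj!\,\zeta^{-j-1}$. Let $\Gamma\subset H_0$ be the boundary of the $\sigma$-neighborhood of $[0,T]$. By Cauchy's formula,
\[
S(D)G(0)=\frac1{2\pi i}\oint_\Gamma B(\zeta)G(\zeta)\,d\zeta .
\]
If $\nu\in\co$ is the outer unit normal at $\zeta\in\Gamma$, then $\Re(\bar\nu\zeta)=T(\Re\nu)_++\sigma>0$, and therefore
\[
B(\zeta)=\bar\nu\int_0^\infty S(s\bar\nu)e^{-s\bar\nu\zeta}\,ds .
\]
By \eqref{growth} the integrand is bounded by $e^{-\sigma s/2}$, so $|B|\le2/\sigma$ on $\Gamma$. Since $\Gamma$ has length $2T+2\pi\sigma$, we obtain \eqref{shiftbound}.

To define $Z_k$, take $r_j=\lambda(k+j)\pi/\sigma$, with $N$ and $\lambda\ge1$ chosen so that $\sum_{j\le N}1/r_j=T$. This is possible because the harmonic series diverges. As $\min_jr_j\to\infty$, we have $Z_k(z)\to e^{Tz}$. By dominated convergence, the corresponding functions $B$ tend to $1/(\zeta-T)$ pointwise on $\Gamma$, and then in $L^1(\Gamma)$. Cauchy's formula concludes the proof.
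\end{proof}

We will often use the particular polynomials
\begin{equation}\label{SN}
S_N(z)=\prod_{j=1}^N\Big(1+\frac{z}{jh}\Big),\qquad
\frac{\log N}{h}\le T_N:=\sum_{j=1}^N\frac1{jh}\le\frac{1+\log N}{h}.
\end{equation}

Our second tool inserts eigenvalues on the imaginary axis. Fix a frequency set $\Omega$ with $m$ elements and a number $a>0$, and put
\[
p(z)=\prod_{\omega\in\Omega}(z-i\omega),\qquad R(z)=p(z+a),\qquad
\ell_\omega(z)=\frac{p(z)}{p'(i\omega)(z-i\omega)} .
\]
Let $\kappa_\omega$ be the impulse response of the filter $\hat\kappa_\omega(z)=R(i\omega)\ell_\omega(z)/R(z)$. This filter has gain $1$ at $i\omega$ and gain $0$ at the other points of $i\Omega$. By partial fractions,
\begin{equation}\label{kappa}
\kappa_\omega(s)=\sum_{\nu\in\Omega}\gamma_{\omega\nu}e^{(i\nu-a)s},\qquad
\gamma_{\omega\nu}=\frac{p(i\omega+a)}{p'(i\omega)}\cdot\frac{p(i\nu-a)}{p'(i\nu)}\cdot\frac1{i\nu-i\omega-a}.
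\end{equation}
For $\zeta\in H$ and $t\ge0$ define
\begin{equation}\label{G}
v_\omega(\zeta)=\int_0^\zeta\kappa_\omega(s)u(\zeta-s)\,ds,\qquad
G_t(\zeta)=u(\zeta+t)-\sum_{\omega\in\Omega}e^{i\omega t}v_\omega(\zeta).
\end{equation}
Thus $G_t(T)$ is the error made by filtering the trajectory until time $T$ and then predicting $t$ units ahead. Integrating along the segment $[0,\zeta]$ shows that the $G_t$ are bounded on $H$, uniformly in $t$.

If $F$ is the Laplace transform of a finite measure on $\re_+$, let $|F|_*$ be the total variation of that measure. This norm is submultiplicative, it bounds $|F(z)|$ for $\Re z\ge0$, and $|1/(1+z/r)|_*=1$ for $r>0$.

\begin{prop}\label{prop-division}
Let $S$ be a nonempty product of factors $1+z/r$ with $r>0$, and let $S^\circ$ be the product of $m$ of these factors. Write $S=qR+\rho$ with $\deg\rho<m$, and put $P=pq$. If $\theta=|\rho/S^\circ|_*<1$, then all roots of $q$ have negative real part, and
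\[
E(P)\le\frac1{1-\theta}\,\sup_{t\ge0}\|(S-\rho)(D)G_t(0)\| .
\]
\end{prop}

\begin{proof}
Let $W=S-\rho=qR$. The polynomials $P$, $W$ and $S$ are real and have the same degree $N$. Since $|\rho/S|_*\le\theta$, the polynomial $W$ has no root with $\Re z\ge0$, and the series $1/W=(1/S)\sum_{j\ge0}(\rho/S)^j$ gives $|1/W|_*\le1/(1-\theta)$.

The function $q(D)\pi_P$ is annihilated by $p(D)$, and its derivatives of order less than $m$ at $0$ are those of $q(D)u$. Hence
\begin{equation}\label{qpi}
q(D)\pi_P(t)=\sum_{\omega\in\Omega}e^{i\omega t}(\ell_\omega q)(D)u(0).
\end{equation}
Let $v$ solve $R(D)v=u$ with zero initial data. Then $v_\omega=R(i\omega)\ell_\omega(D)v$, so that $W(D)v_\omega=R(i\omega)(\ell_\omega q)(D)u$. Applying $R(D)$ to \eqref{qpi} therefore gives $W(D)\pi_P(t)=\sum_\omega e^{i\omega t}W(D)v_\omega(0)$, that is,
\[
W(D)(u-\pi_P)(t)=W(D)G_t(0).
\]
The derivatives of $u-\pi_P$ of order less than $N$ vanish at $0$. So $u-\pi_P$ is the convolution of the right-hand side with the impulse response of $1/W$, and the bound follows.
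\end{proof}

\section{Theoretical results}

\subsection{Main result}

\begin{thm}\label{thm-main}
Let $f$ be analytic near the compact forward invariant set $K$. Then the optimal error of scalar polyflows is
\[
\inf_PE(P)=\inf_{\Omega,\,T}\Delta(\Omega,T).
\]
More precisely:
\begin{enumerate}
\item[(a)] If $E(P)<\infty$ and $\Omega=\{\omega\in\re:P(i\omega)=0\}$, then $\limsup_{T\to\infty}\Delta(\Omega,T)\le E(P)$.
\item[(b)] For every frequency set $\Omega$ and all $\tau,\eps>0$ there is a real polynomial $P$ with $E(P)\le\Delta(\Omega,\tau)+\eps$. It has simple roots at $i\Omega$, and its other roots have negative real part.
\end{enumerate}
\end{thm}

Fourier extrapolation has access to an arbitrarily long piece of the true trajectory, and is not judged on that piece. A polyflow sees only derivatives at $t=0$, and is judged at all times. The theorem says that their optimal errors are nevertheless equal.

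Both halves of the proof use an averaging argument. Call $b\in\B$ \emph{$\omega$-consistent} if $\int_0^te^{-i\omega s}U_s(b-1_K)\,ds$ is bounded for $t\ge0$. We need two examples.
\begin{itemize}
\item If $\ell$ is a polynomial with $\ell(i\omega)=1$, then $\ell(D)u(0)$ is $\omega$-consistent. Indeed, with $\ell-1=(z-i\omega)\ell_1$, the integrand is the derivative of the bounded function $e^{-i\omega s}\ell_1(D)u(s)$.
\item The average $c_{\omega,\tau}$ is $\omega$-consistent. Indeed, with $y(s)=e^{-i\omega s}u(s)$, the integral equals $\frac1\tau\int_0^\tau\big(\int_t^{t+r}y-\int_0^ry\big)\,dr$.
\end{itemize}

\begin{prop}\label{prop-average}
Suppose that $b_\omega$ is $\omega$-consistent for each $\omega\in\Omega$, and that $\|u(t)-\sum_\omega e^{i\omega t}b_\omega\|\le E$ for all $t\ge\tau$. There is a constant $C$ such that, for every $T>0$, every nondecreasing $C^1$ function $w:[0,T]\to\re_+$ with $\int w\le1$, and every $t\ge T$,
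\[
\Big\|u(t)-\sum_{\omega\in\Omega}e^{i\omega t}\int_0^Tw(s)e^{-i\omega s}u(s)\,ds\Big\|
\le E+C\Big(w(T)+1-\int_0^Tw\Big).
\]
\end{prop}

\begin{proof}
The function $d(t)=u(t)-\sum_\omega e^{i\omega t}b_\omega$ is bounded, and
\[
\int_0^Tw(s)U_sd(t-s)\,ds=u(t)\int_0^Tw-\sum_\omega e^{i\omega t}\int_0^Tw(s)e^{-i\omega s}U_sb_\omega\,ds .
\]
The left-hand side has norm at most $E+\tau w(T)\sup\|d\|$. By consistency and an integration by parts, replacing $b_\omega$ by $1_K$ changes the right-hand side by $O(w(T))$. Replacing $\int w$ by $1$ changes it by $O(1-\int w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
(a) The exponential polynomial $\pi_P$ is bounded on $\re_+$, so $\pi_P(t)=\sum_{\omega\in\Omega}e^{i\omega t}b_\omega+o(1)$ in $\B$ as $t\to\infty$. Given $\omega\in\Omega$, let $\ell$ be the Hermite interpolant, at the roots of $P$, of the function equal to $1$ near $i\omega$ and to $0$ near the other roots. Then $\ell(D)\pi_P(t)=e^{i\omega t}b_\omega$. Since $\deg\ell<\deg P$, this gives $b_\omega=\ell(D)u(0)$, which is $\omega$-consistent. Now apply Proposition \ref{prop-average} with any $E>E(P)$ and $w=1/T$.

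(b) Let $E=\Delta(\Omega,\tau)$ and $0<\eps<1$. We choose four parameters $a,\eta,T,k$, in this order.

As $a\to0$, formula \eqref{kappa} gives $\gamma_{\omega\omega}=a+O(a^2)$, and $\gamma_{\omega\nu}=O(a^2)$ for $\nu\ne\omega$. Hence $\kappa_\omega(s)$ differs from $ae^{(i\omega-a)s}$ by $O(a)$ in $L^1(\re_+)$. Proposition \ref{prop-average}, with $b_\omega=c_{\omega,\tau}$ and $w(s)=ae^{-a(T-s)}$, then gives
\[
\sup_{t\ge0}\|G_t(T)\|\le E+C(a+e^{-aT}),
\]
where $C$ does not depend on $T$ or on small $a$. Fix $a$ so that the right-hand side is at most $E+\eps$ for all large $T$.

The functions $G_t$ are now fixed, and uniformly bounded on $H$. By Cauchy's estimates we can fix $\eta>0$ such that $S^\circ(z)=(1+\eta z)^m$ satisfies $\|S^\circ(D)G_t(T)-G_t(T)\|\le\eps$ for all $t,T\ge0$.

Given $T$, take $S=S^\circ Z_k$, with $Z_k$ as in Proposition \ref{prop-shift}. The remainder $\rho$ of $S$ modulo $R$ interpolates $S$ at the $m$ fixed points $i\omega-a$, and
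\[
\lim_{k\to\infty}|S(i\omega-a)|=|S^\circ(i\omega-a)|\,e^{-aT}.
\]
So the coefficients of $\rho$ are as small as we wish if first $T$ and then $k$ are large. In particular, we can ensure $|\rho/S^\circ|_*\le\eps$ and $\sup_t\|\rho(D)G_t(0)\|\le\eps$. By Proposition \ref{prop-shift}, applied to the functions $S^\circ(D)G_t$, we also have $\sup_t\|S(D)G_t(0)-S^\circ(D)G_t(T)\|\le\eps$ for large $k$.

Proposition \ref{prop-division} now gives a polynomial $P$ with the required roots and with $E(P)\le(E+4\eps)/(1-\eps)$. Since $\eps$ is arbitrary, (b) follows.
\end{proof}

\subsection{Which systems are uniform limits of polyflows}

A \emph{linear model} is a predictor $Ce^{At}\xi(x_0)$, where $A$ and $C$ are matrices of any finite size and $\xi$ is any map on $K$, continuous or not. Polyflows, Carleman truncations and Koopman models with a linear output are of this form. The system is \emph{Lyapunov stable on $K$} if for every $\eps>0$ there is $\delta>0$ such that $x,x'\in K$ and $|x-x'|\le\delta$ imply $\sup_{t\ge0}|\psi(x,t)-\psi(x',t)|\le\eps$. By a limit set we always mean a forward limit set.

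\begin{thm}\label{thm-char}
Let $f$ be analytic near the compact forward invariant set $K$. Assume one of the following:
\begin{enumerate}
\item[(F)] there are finitely many points $x_1,\dots,x_J\in K$ whose limit sets cover the limit sets of all points of $K$;
\item[(P)] all these limit sets consist of equilibria and periodic orbits with a common period.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}
\item[(1)] a sequence of scalar polyflows converges to $\psi$ uniformly on $K\times[0,\infty)$;
\item[(2)] a sequence of linear models converges to $\psi$ uniformly on $K\times[0,\infty)$;
\item[(3)] the system is Lyapunov stable on $K$.
\end{enumerate}
The polyflows in (1) can be taken to be Lyapunov stable linear systems. The implications $(1)\Rightarrow(2)\Leftrightarrow(3)$ hold without (F) or (P).
\end{thm}

For instance, let $\mathcal A\subset K$ be an equilibrium, a periodic orbit, or a torus on which the flow is topologically conjugate to a rotation with rationally independent frequencies. Suppose that $\mathcal A$ attracts $K$ with \emph{asymptotic phase}: there is a continuous $\Theta:K\to\mathcal A$ such that $|\psi(x,t)-\psi(\Theta(x),t)|\to0$ uniformly on $K$. Then (F) and (3) hold, and hence so does (1). No hyperbolicity, non-resonance or Diophantine condition is needed. The simplest case, that of an equilibrium, is the convergence predicted in \cite[Conjecture~1]{JT}, for analytic $f$.

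The equivalence of (2) and (3) is essentially classical, and the content of the theorem is $(3)\Rightarrow(1)$. By Theorem \ref{thm-main}, this requires approximation by \emph{partial sums} of a Fourier series, without the usual Fej\'er weights. The next statement is R\'ev\'esz's theorem \cite{Rev1,Rev2}. We include the argument, because we need vector values and symmetric sets.

\begin{prop}\label{prop-revesz}
Let $y:\re\to\re^d$ be Bohr almost periodic, with Fourier coefficients $\hat y(\omega)$. For every $\eps>0$ there is a frequency set $\Omega$ such that $\sup_t|y(t)-\sum_{\omega\in\Omega}\hat y(\omega)e^{i\omega t}|\le\eps$.
\end{prop}

\begin{proof}
Take a trigonometric polynomial within $\eps/4$ of $y$. Its frequencies generate a group $\ints\nu_1\oplus\dots\oplus\ints\nu_r$. Average over the annihilator of this group in the Bohr compactification of $\re$. This operation is a contraction, it fixes the polynomial, and it deletes exactly the Fourier coefficients outside the group. It thus changes $y$ by at most $\eps/2$, and the result is $Y(\nu_1t,\dots,\nu_rt)$ for a continuous $Y$ on $\tor^r$. It remains to approximate $Y$.

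The product de la Vall\'ee Poussin means $V_j=\sum_k\mu_j(k)\hat Y(k)e^{ik\cdot\vartheta}$ tend uniformly to $Y$. Their weights are even, lie in $[0,1]$, equal $1$ for $|k|_\infty\le2^j$, and vanish for $|k|_\infty>2^{j+1}$. The numbers $s_j^2=\sum_{2^j<|k|_\infty\le2^{j+1}}|\hat Y(k)|^2$ are summable, so $\liminf js_j^2=0$.

Keep each pair $\{k,-k\}$ independently with probability $\mu_j(k)$. The resulting partial sum differs from $V_j$ by a sum of independent centered terms, of degree at most $2^{j+1}$ in each variable. By Bernstein's inequality, the supremum of this difference is at most twice its maximum on a grid of $2^{O(j)}$ points. By Hoeffding's inequality and a union bound, it is $O(\sqrt j\,s_j)$ with positive probability. This is arbitrarily small along a subsequence of $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-char}]
The implication $(1)\Rightarrow(2)$ is clear.

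$(2)\Rightarrow(3)$. The outputs of a linear model with finite error form a bounded subset of a finite-dimensional subspace of $C_b(\re_+;\re^n)$. Hence the set of trajectories $\{\psi(x,\cdot):x\in K\}$ is totally bounded in the uniform norm. If $x_k\to x$, every subsequence of $\psi(x_k,\cdot)$ thus has a uniformly convergent subsequence, whose limit must be the pointwise limit $\psi(x,\cdot)$. So $x\mapsto\psi(x,\cdot)$ is continuous from $K$ to $C_b$, hence uniformly continuous. This is (3).

$(3)\Rightarrow(2)$. By the Arzel\`a--Ascoli theorem, $u(\re_+)$ is relatively compact in $\B$. Since $\|u(t+s)-u(t'+s)\|\le\|u(t)-u(t')\|$ for $s\ge0$, the translates of $u$ are relatively compact in $C_b(\re_+;\B)$. By Fr\'echet's theorem, a bounded uniformly continuous function with this property is a sum
\[
u=u_1+u_0,\qquad u_1:\re\to\B\ \text{almost periodic},\qquad \|u_0(t)\|\to0;
\]
see \cite[Sections 4.5--4.7]{ABHN}. Now $u_1$ is a uniform limit of trigonometric polynomials, and $u_0$ is a uniform limit of polynomials in $e^{-t}$, with coefficients in $\B$. The real part of a finite sum $\sum_\lambda e^{\lambda t}b_\lambda(x_0)$ is a linear model, so (2) holds.

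$(3)\Rightarrow(1)$. Keep the above decomposition, put $y_x(t)=u_1(t)(x)$, and let
\[
d_\Omega(x)=\sup_{t\ge0}\Big|y_x(t)-\sum_{\omega\in\Omega}\hat y_x(\omega)e^{i\omega t}\Big| .
\]
The averages $c_{\omega,T}$ converge in $\B$ to the Fourier coefficients of $u_1$. Hence $\limsup_T\Delta(\Omega,T)\le\sup_Kd_\Omega$, and by Theorem \ref{thm-main}(b) it suffices to make $\sup_Kd_\Omega$ small.

Choose $t_k\to\infty$ with $u_1(\cdot+t_k)\to u_1$ uniformly. Then $y_x(t)=\lim_k\psi(x,t+t_k)$, so $y_x$ is a trajectory in the limit set of $x$.

Under (P), the $y_x$ have a common period and uniformly bounded second derivatives. Their Fourier series therefore converge uniformly in $x$ and $t$.

Under (F), the point $y_x(0)$ lies in the limit set of some $x_j$, hence in the closure of $y_{x_j}(\re_+)$. By (3), $y_x$ is a uniform limit on $\re_+$ of forward translates of $y_{x_j}$. Partial Fourier sums commute with translations and with uniform limits, so $d_\Omega(x)\le d_\Omega(x_j)$. We conclude by applying Proposition \ref{prop-revesz} to $(y_{x_1},\dots,y_{x_J})$.
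\end{proof}

\subsection{An explicit polyflow for limit cycles}

For an exponentially stable cycle, the construction reduces to one polynomial division. The period is the only quantity that has to be known exactly.

\begin{thm}\label{thm-cycle}
Let $f$ be analytic near the compact forward invariant set $K$. Suppose that $K$ lies in the basin of a periodic orbit of period $2\pi/\omega_0$, whose nontrivial Floquet multipliers have modulus less than one. Fix a small enough $a>0$, and then a small enough $\delta>0$. Put
\[
M=\lfloor\delta\log N\rfloor,\qquad p(z)=\prod_{|k|\le M}(z-ik\omega_0),\qquad P_N=pq,
\]
where $q$ is the quotient in the division of the polynomial $S_N$ of \eqref{SN} by $p(z+a)$. There is $\alpha>0$ such that, for all large $N$, the polyflow $\pi_{P_N}$ has order $N$ and $E(P_N)\le N^{-\alpha}$.
\end{thm}

\begin{proof}
By the asymptotic phase theorem \cite[Ch.~IX]{Hartman}, there are $\beta>0$ and a continuous map $\Theta$ from $K$ to the cycle such that $|\psi(x,t)-\psi(\Theta(x),t)|\le Ce^{-\beta t}$ on $K$. Write $u=u_1+u_0$ with $u_1(\zeta)=u(\zeta)\circ\Theta$. The function $u_1$ is periodic, and extends as a bounded holomorphic function to $|\Im\zeta|<2\sigma$. Also, $\psi(\cdot,\zeta)$ is Lipschitz on $K$, uniformly for $|\zeta|\le2\sigma$. Hence, on $H$,
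\[
u_1(\zeta)=\sum_{k\in\ints}b_ke^{ik\omega_0\zeta},\qquad
\|b_k\|\le Ce^{-2\sigma\omega_0|k|},\qquad
\|u_0(\zeta)\|\le Ce^{-\beta\Re\zeta}.
\]
Let $a<\min(\beta,h/2)$. We apply Proposition \ref{prop-division} with $\Omega=\{k\omega_0:|k|\le M\}$, $m=2M+1$, $S=S_N$ and $S^\circ=S_m$. Below, $C$ denotes constants independent of $N$, $M$ and $t$.

\emph{The functions $G_t$.} For $\omega\in\Omega$,
\[
\Big|\frac{p(i\omega\pm a)}{p'(i\omega)}\Big|\le a\prod_{k\ge1}\Big(1+\frac{a^2}{k^2\omega_0^2}\Big).
\]
By \eqref{kappa}, it follows that $|\gamma_{\omega\nu}|\le C$, and that $|\hat\kappa_\omega|\le Cm$ on the imaginary axis. For real $\mu$,
\[
\int_0^\zeta\kappa_\omega(s)e^{i\mu(\zeta-s)}ds
=\hat\kappa_\omega(i\mu)e^{i\mu\zeta}-\sum_{\nu\in\Omega}\frac{\gamma_{\omega\nu}}{i\mu-i\nu+a}\,e^{(i\nu-a)\zeta}.
\]
Insert this in \eqref{G}. The undamped terms with $|k|\le M$ cancel, and we get $G_t=G_t^1+G_t^2$ with
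\[
G_t^1(\zeta)=\sum_{|k|>M}b_ke^{ik\omega_0\zeta}\Big(e^{ik\omega_0t}-\sum_{\omega\in\Omega}\hat\kappa_\omega(ik\omega_0)e^{i\omega t}\Big).
\]
The function $G_t^2$ collects the terms in $e^{(i\nu-a)\zeta}$ and the contribution of $u_0$. On $H_0$ we have $|e^{i\nu\zeta}|\le e^{\sigma\omega_0M}$ for $\nu\in\Omega$. Since $a<\beta$, we obtain on $H_0$
\[
\|G_t^1(\zeta)\|\le Cm^2e^{-\sigma\omega_0M},\qquad \|G_t^2(\zeta)\|\le C^me^{-a\Re\zeta}.
\]

\emph{The action of $S_N$.} We have
\begin{equation}\label{conj}
S_N(z-a)=S_N(-a)\prod_{j\le N}\Big(1+\frac z{jh-a}\Big),\qquad 0<S_N(-a)\le e^{-aT_N}\le N^{-a/h}.
\end{equation}
Proposition \ref{prop-shift} applies to the last product, because $jh-a\ge jh/2=j\pi/\sigma$. Using $S_N(D)G^2_t(0)=S_N(D-a)[e^{a\zeta}G_t^2](0)$, we find
\[
\|S_N(D)G_t(0)\|\le C(1+\log N)\big(m^2e^{-\sigma\omega_0M}+C^mN^{-a/h}\big).
\]

\emph{The remainder.} We have $\rho(z)=\sum_{\nu\in\Omega}S_N(i\nu-a)\ell_\nu(z+a)$, and $|S_N(i\nu-a)|\le C^mN^{-a/h}$ by \eqref{conj} and \eqref{growth}. The polynomial $\ell_\nu(z+a)$ is a product of $m-1$ factors $z-w$ with $|w|\le Cm$, divided by $p'(i\nu)$, and
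\[
|p'(i\nu)|\ge\omega_0^{2M}(M!)^2\ge(m/C)^{m-1}.
\]
Since $|(z-w)/(1+z/r)|_*\le2r+|w|$, we get $|\ell_\nu(z+a)/S_m(z)|_*\le C^m$. Cauchy's estimates give $\|G_t^{(j)}(0)\|\le C^m(m/\sigma)^j$ for $j<m$, and so $\|\ell_\nu(D+a)G_t(0)\|\le C^m$ as well. Thus both $|\rho/S_m|_*$ and $\|\rho(D)G_t(0)\|$ are at most $C^mN^{-a/h}$.

For small $\delta$ and large $N$ we have $C^mN^{-a/h}\le N^{-a/(2h)}$. Proposition \ref{prop-division} then gives the theorem for any $\alpha<\min(\sigma\omega_0\delta,\,a/(2h))$.
\end{proof}

\subsection{Convergence of the projection algorithm}

The first numerical strategy of \cite{JT} uses no information about the trajectories. It chooses the matrices $\Lambda_j$ in \eqref{polyflow} so as to minimize a norm of
\begin{equation}\label{residual}
\lie^N1_K-\sum_{j<N}\Lambda_j\lie^j1_K .
\end{equation}
We take the norm $\|\cdot\|_\mu$ of $L^2(\mu)$, where $\mu$ is a finite measure on $K$ such that, for some $\beta\ge0$,
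\begin{equation}\label{subinv}
\|U_tg\|_\mu\le e^{\beta t}\|g\|_\mu\qquad\text{for all continuous $g$ and all $t\ge0$}.
\end{equation}
This holds for every invariant measure. By a change of variables it also holds for Lebesgue measure on $K$, with $2\beta=\max_K|\operatorname{div}f|$.

\begin{thm}\label{thm-ls}
Let $f$ be analytic near the compact forward invariant set $K$, and let $\mu$ satisfy \eqref{subinv}. Let $\pi_N$ be the polyflow given by any minimizer of the $L^2(\mu)$ norm of \eqref{residual}. There is a constant $C$ such that, for all $N\ge1$ and $t\ge0$,
\[
\|u(t)-\pi_N(t)\|_\mu\le C(1+\log N)\,e^{\beta t}\,(1-e^{-ht})^N .
\]
Suppose moreover that $f$ is polynomial, that $\mu$ is Lebesgue measure, and that $K$ is a union of congruent copies of one convex body. Then the same bound, with an extra factor $CN^n$, holds in the uniform norm on $K$.
\end{thm}

\begin{proof}
Let $V\subset L^2(\mu)$ be spanned by the components of $\lie^j1_K$, $j<N$, and let $Q$ be the orthogonal projection onto $V$. Operators act componentwise on vectors. By \eqref{subinv}, $\lie$ respects equality $\mu$-almost everywhere, and differentiation at $t=0$ gives $\langle\lie g,g\rangle_\mu\le\beta\|g\|_\mu^2$ on $V$. So $A=Q\lie|_V$ satisfies $\|e^{tA}\|\le e^{\beta t}$. We have $A^j1_K=\lie^j1_K$ for $j<N$, and $A^N1_K=\sum_j\Lambda_jA^j1_K$ by minimality. Hence $\pi_N(t)=e^{tA}1_K$ in $L^2(\mu)$.

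We compare $\pi_N$ with the scalar polyflow $v=\pi_{S_N}$, whose components also lie in $V$. Let $y=S_N(D)u(0)$, so that $\|y\|\le C(1+\log N)$ by \eqref{shiftbound}. By Euler's beta integral, the impulse response of $1/S_N$ is $k(t)=\frac{d}{dt}(1-e^{-ht})^N\ge0$. Since $S_N(D)(u-v)(t)=U_ty$, with zero initial data,
\[
u(t)-v(t)=\int_0^tk(s)U_{t-s}y\,ds,\qquad\text{so}\quad\|u(t)-v(t)\|\le\|y\|(1-e^{-ht})^N.
\]
Differentiating the integral gives $\dot v=\lie v-ky$, and applying $Q$ gives $\dot v=Av-kQy$. Therefore
\[
\pi_N(t)-v(t)=\int_0^tk(s)e^{(t-s)A}Qy\,ds,
\]
which has norm at most $e^{\beta t}\|y\|_\mu(1-e^{-ht})^N$ in $L^2(\mu)$. This proves the first bound.

If $f$ is polynomial, $\pi_N(t)-v(t)$ is a polynomial of degree $O(N)$ in $x_0$. By Markov's inequality, such a polynomial is at least half its maximum over a given convex body on a subset of measure at least $cN^{-2n}$. Its uniform norm on $K$ is thus at most $CN^n$ times its $L^2$ norm.
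\end{proof}

\subsection{Discussion}

One may expect Theorem \ref{thm-char} to hold with no assumption on the limit sets. It does not. By Theorem \ref{thm-main}, a scalar polyflow must either keep or discard each frequency, and it must make the same choice for all trajectories. With infinitely many tori, each choice can force further ones.

\begin{thm}\label{thm-counter}
There are a polynomial vector field and a compact invariant set $K$ such that the system is Lyapunov stable on $K$, but $E(P)\ge1$ for every scalar polyflow.
\end{thm}

We use the quantitative idempotent theorem of Green and Sanders \cite{GS} in the following form. If the indicator of $X\subset\ints^2$ is the Fourier transform of a measure on $\tor^2$, then it is a signed sum of indicators of cosets, and the number of terms is bounded by a function of the norm of the measure. The use of Kronecker's theorem in Step 2 is borrowed from approximation by networks of fixed size \cite{Yar}.

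\begin{proof}
\emph{Step 1: propagation of density.} Let $B_r=[-r,r]^2\cap\ints^2$, and call $X\subset\ints^2$ \emph{$r$-dense} if $|X\cap B_r|>|B_r|/\sqrt2$. Let $J$ be the automorphism $J(k_1,k_2)=(k_2,k_1-k_2)$, and consider the Fej\'er means
\[
F_{X,d}(\vartheta)=\sum_{k\in X}(1-|k_1|/d)_+(1-|k_2|/d)_+\,e^{ik\cdot\vartheta}.
\]
We claim that there are integers $r_1<r_2<\cdots$ and $d_1,d_2,\dots$ such that, for all $L\ge1$ and all $X$,
\begin{equation}\label{claim}
X\text{ is $r_L$-dense and }\|F_{X,d_L}\|_{L^1}\le4L
\quad\Longrightarrow\quad
J^{-1}X\text{ is $r_L$-dense and $r_{L+1}$-dense}.
\end{equation}
As $r\to\infty$, the proportion of $B_r$ occupied by a coset tends to the inverse of its index, uniformly over all cosets. Indeed, if the index is at most $q$, periodicity gives an error $O(q/r)$. Otherwise one of the two basis vectors has order greater than $\sqrt q$ in the quotient, and the proportion is at most $q^{-1/2}+1/r$.

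Signed sums of a bounded number of elements of $\{0,1,\frac12,\frac13,\dots\}$ form a compact set of rationals, which is at positive distance from $1/\sqrt2$. Also, $J$ preserves indices. By the idempotent theorem, we can therefore choose increasing integers $r_L$ with the following property. If the indicator of $X$ is the transform of a measure of norm at most $4L$, then the proportions of $X$ and of $J^{-1}X$ in the boxes $B_r$, $r\ge r_L$, all lie on the same side of $1/\sqrt2$.

Suppose that no $d_L$ satisfies \eqref{claim}, and take a counterexample for each $d$. Along a subsequence, their indicators converge pointwise to that of a set $X$, and their Fej\'er means converge weakly to a measure of norm at most $4L$. The transform of this measure is the indicator of $X$. The density conditions in \eqref{claim} involve finitely many points, so $X$ contradicts the choice of $r_L$.

\emph{Step 2: test functions.} For $0<\eta<1$ let $b$ be the continuous real function with $b(0)=0$ and $e^{ib(s)}=(e^{is}+\eta)/(1+\eta e^{is})$. It satisfies
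\begin{equation}\label{adler}
b'=\frac{1-2\eta\cos b+\eta^2}{1-\eta^2},\qquad b(s+2\pi)=b(s)+2\pi .
\end{equation}
For distinct primes $q_1,q_2$ and real $\alpha,\lambda$, put
\[
\phi_1=b(q_1\vartheta_1),\qquad\phi_2=b(q_2\vartheta_2),\qquad
\phi_3=\alpha+\frac{\phi_1}{q_1}+\frac{\phi_2}{q_2},\qquad\phi_4=\lambda\sin\phi_3 .
\]
The $e^{i\phi_l}$ are continuous functions on $\tor^2$. We call $Y=e^{i\phi_4}$ a \emph{test function}.

As $\eta\to1$, $b(s)$ tends almost everywhere to the multiple of $2\pi$ nearest to $s$. So $Y$ tends to a step function on a grid of $q_1\times q_2$ cells, with values $\exp\big(i\lambda\sin(\alpha+2\pi j_1/q_1+2\pi j_2/q_2)\big)$. The primitive roots of unity of order $q_1q_2$ are linearly independent over $\mathbb Q$. Hence, for all but countably many $\alpha$, so are these sines for $0<j_1<q_1$ and $0<j_2<q_2$. By Kronecker's theorem, a suitable $\lambda$ approximates any prescribed unimodular values on the corresponding cells. The other cells have total measure at most $1/q_1+1/q_2$. Taking large primes, we conclude that
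\[
\sup_Y|(F*Y)(0)|=\|F\|_{L^1}\qquad\text{for every continuous }F .
\]
For each $L$ there are only finitely many functions $F_{X,d_L}$. So there is a finite set $\mathcal Y_L$ of test functions such that
\begin{equation}\label{norming}
\|F_{X,d_L}\|_{L^1}\le2\max_{Y\in\mathcal Y_L}|(F_{X,d_L}*Y)(0)|\qquad\text{for all }X .
\end{equation}

\emph{Step 3: the system.} For $z\in\co^4$ consider
\[
\dot z_l=i\,g_l(\Re z_1,\dots,\Re z_4)\,z_l\quad(1\le l\le4),\qquad\dot s=0,
\]
where the $g_l$ are real polynomials of degree at most two, and $s$ is the vector of their coefficients. This is a polynomial system in $(z,s)$.

If $\dot\vartheta=\nu\in\re^2$, then by \eqref{adler} each $\dot\phi_l$ is a polynomial of degree at most two in $\cos\phi_1,\cos\phi_2,\cos\phi_3$, with coefficients linear in $\nu$. Thus the equations $z_l=e^{i\phi_l(\vartheta)}/L$, together with a suitable constant $s$, define a compact invariant set $\mathcal T(Y,L,\nu)$. On it, $z_4(t)=Y(\vartheta+\nu t)/L$. For given $Y$ and $L$, we have $|s|\le1$ if $\nu$ is small enough.

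Let $\gamma=(\sqrt5-1)/2$ and $\nu^j=\delta\gamma^j(1,\gamma)$. Since $\gamma^2=1-\gamma$, we have $k\cdot\nu^{j+1}=(Jk)\cdot\nu^j$. Choose $\delta>0$ and $0=j_1<j_2<\cdots$ so that $|s|\le1$ on $\mathcal T(Y,L,\nu^j)$ whenever $Y\in\mathcal Y_L$ and $j\ge j_L$. Let $K$ be the union of:
\begin{itemize}
\item the sets $\mathcal T(Y,L,\nu^j)$ with $L\ge1$, $Y\in\mathcal Y_L$ and $j_L\le j<j_{L+1}$;
\item the equilibria $\{z=0,\ |s|\le1\}$;
\item for each $k\in B_{r_1}$, one orbit with $z(t)=(0,0,0,e^{ik\cdot\nu^0t})$.
\end{itemize}
Each of these pieces has a compact set of trajectories in the uniform norm. For every $\eps>0$, all but finitely many pieces have their trajectories within $\eps$ of the constant ones in the second item. So $K$ is compact and its trajectories form a totally bounded set. As in the proof of $(2)\Rightarrow(3)$, the system is Lyapunov stable on $K$.

\emph{Step 4: the contradiction.} Suppose that $E(P)<1$. All trajectories in $K$ are almost periodic. By Theorem \ref{thm-main}(a), there is a frequency set $\Omega$ such that each of them is at uniform distance less than $1$ from its partial Fourier sum over $\Omega$. Put $X_j=\{k:k\cdot\nu^j\in\Omega\}$, so that $X_{j+1}=J^{-1}X_j$ and $|X_j|\le|\Omega|$.

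The orbits in the third item force $B_{r_1}\subset X_0$. If $j_L\le j<j_{L+1}$ and $Y\in\mathcal Y_L$, the partial Fourier sum of $Y$ over $X_j$ is bounded by $1+L\le2L$, and so is its Fej\'er mean $F_{X_j,d_L}*Y$. By \eqref{norming}, $\|F_{X_j,d_L}\|_{L^1}\le4L$. Induction with \eqref{claim} now shows that $X_{j_L}$ is $r_L$-dense for every $L$. This is impossible, since $r_L\to\infty$ and $\Omega$ is finite.
\end{proof}

\section{Examples}

\begin{example}[Limit cycles]
Theorem \ref{thm-cycle} applies to the van der Pol oscillator, on every compact forward invariant set that avoids the origin. Its use of the exact period is unavoidable. Let $b_k$ be the $k$th Fourier coefficient of a periodic orbit in $K$ of frequency $\omega_0$. Averaging the error against $e^{-ik\omega_0t}$ shows that every linear model with uniform error less than $|b_k|$ has the eigenvalue $ik\omega_0$.

Asymptotic stability of the cycle is not enough by itself. For the system $\dot r=-(r-1)^3$, $\dot\vartheta=r$ in polar coordinates \cite[Example~7]{KA}, nearby trajectories drift out of phase without bound. By Theorem \ref{thm-char}, no sequence of linear models converges uniformly in time on an annulus around the unit circle.
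\end{example}

\begin{example}[Lotka--Volterra]
The oscillator simulated in \cite{JT} is
\[
\dot x_1=-\tfrac43(x_1+1)x_2,\qquad\dot x_2=x_1(x_2+\tfrac12).
\]
Its closed orbits are not limit cycles. They form a continuous family around the origin, with strictly increasing period \cite{Wald}. Let $K$ be the closed region bounded by one of them.

The measure $\mu$ with density $1/((x_1+1)(x_2+\frac12))$ is invariant, so Theorem \ref{thm-ls} applies with $\beta=0$. The operator $A$ in its proof is then skew-symmetric, and every mode of $\pi_N$ is purely oscillatory. This is an exact counterpart of the nearly imaginary eigenvalues reported in \cite{JT}.

On the infinite horizon, however, no linear model does better than a constant. Suppose that a model has finite error $\eps$. Each of its outputs is a decaying term plus a trigonometric polynomial, with frequencies in a fixed finite set. Let $c(x_0)$ be the constant term. For a dense set of orbits, the period $\tau$ satisfies $e^{i\omega\tau}\ne1$ for all nonzero frequencies $\omega$ of the model. On such an orbit, averaging the error over the times $t+j\tau$, $j\ge0$, gives
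\[
|\psi(x_0,t)-c(x_0)|\le\eps\qquad\text{for all }t .
\]
Letting the orbit tend to $\partial K$, we see that $K$ lies in a ball of radius $\eps$.

The same inequality holds for Fourier extrapolation, where $c(x_0)$ is $0$ or $c_{0,T}(x_0)$. Every orbit has mean zero, because $x_1$ and $-\frac43x_2$ are the time derivatives of $\log(x_2+\frac12)$ and $\log(x_1+1)$. Averaging $c(x_0)$ along the orbit gives $\Delta(\Omega,T)\ge\max_K|x|$, with equality for $\Omega=\emptyset$. By Theorem \ref{thm-main}, $\inf_PE(P)=\max_K|x|$.
\end{example}

\section{Conclusion}

For analytic systems on compact forward invariant sets, scalar polyflows have exactly the infinite-horizon accuracy of Fourier extrapolation. When finitely many limit sets cover all the others, they can converge uniformly in time whenever any finite-dimensional linear models can. In particular, they reproduce attracting cycles and quasi-periodic tori with asymptotic phase, transients included.

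Some questions remain open. Theorems \ref{thm-main} and \ref{thm-counter} concern scalar coefficients, and matrix coefficients may do better when the optimal error is positive. We do not claim that the rate in Theorem \ref{thm-cycle} is optimal. Finally, Theorem \ref{thm-ls} does not cover projection in the uniform norm, or on sets that are not forward invariant, both of which appear in the experiments of \cite{JT}.

\end{document}
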